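# Hankel Singular Values and Reduced Controller Order for Parabolic Equations with Dirichlet Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the observer-based robust controller of Phan and Paunonen can be reduced. The plant is a parabolic equation in dimension $d\ge2$ with $m$ independent Dirichlet actuators and with sensors supported away from the boundary. The gains come from operator Riccati equations. For smooth data and identity weights, the Hankel singular values of the observer part are $\exp(-(\pi+o(1))\sqrt{5n/m})$, whatever the domain and the coefficients. The lower bound also holds on $C^{1,1}$ domains with nonsmooth actuators and sensors. This rate is caused by the weights: for the plant, and for the controller with input and output weights, the values are at most $\exp(-(b-o(1))n/\log n)$ with an explicit $b>0$. For the single-input single-output heat equation on almost every box, with a nondegenerate actuator and a prevalent set of sensors, the values of the plant are $\exp(-(\frac{\pi^2d}{2(d-1)}+o(1))\,n/\log n)$.

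## 1. Introduction

We consider parabolic equations with Dirichlet boundary control,
$$
\dot w=\mathcal Aw:=\nu\Delta w-\alpha w-\nabla\cdot(\beta w),\qquad w|_{\partial\Omega}=\sum_{j=1}^m u_j\psi_j,\qquad y=C_0w:=(\langle w,c_j\rangle)_{j=1}^p,
\tag{1.1}
$$
on a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$. Throughout, the actuators $\psi_j$ are linearly independent and the sensors $c_j$ have compact support in $\Omega$.

Phan and Paunonen [16], building on [15], design a finite-dimensional robust regulator for (1.1). They pass to the state $(w-Eu,u)$, where $E$ is an elliptic extension of the boundary data, and compute gains from two Riccati equations. They then apply Balanced Truncation to the observer part $T$ of the controller. They leave the size of the reduced order open and suggest the Hankel singular values $\sigma_n(T)$ as an indicator. Our aim is to answer the following question: *how fast do these values decay, and is the rate set by the plant or by the design?*

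For analytic systems with finitely many inputs and outputs, Opmeer proved superpolynomial decay [12]. Upper bounds $e^{-\mu\sqrt n}$ for Gramians, Hankel operators and Riccati solutions were obtained in [3, 13, 17]. The recent extension of reduced order design to unbounded outputs [10] requires a sufficiently large order. An LMI test for the order in one space dimension is given in [9], and finite-frequency error bounds are given in [18]. The closest exact result is Widom's root-exponential law for positive Hankel matrices with a regular moment density [20]. It does not apply to $T$, whose Hankel operator is not positive and whose poles are discrete and not known explicitly. We know of no earlier exact rate for a Riccati-based controller of a multi-dimensional PDE.

Let $r(G,\varepsilon)$ be the least order of a stable system within $\varepsilon$ of $G$ in $H_\infty$. We work with the operator Riccati equations of the design and prove three results.

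- For smooth data and the identity weights used in [16], $r(T,\varepsilon)\sim\frac{m}{5\pi^2}\log^2\frac1\varepsilon$. The lower bound also holds on $C^{1,1}$ domains with nonsmooth actuators and sensors (Theorem 4.1).
- For the stable part of the plant, and for $T$ with input and output weights, order $O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$ suffices (Theorem 5.1). This improves the root-exponential bounds for these systems.
- For the single-input single-output heat equation on almost every box, with a nondegenerate actuator and a prevalent set of sensors, the order of the plant is asymptotic to $\frac{2(d-1)}{\pi^2d}\log\frac1\varepsilon\,\log\log\frac1\varepsilon$ (Theorem 5.3).

The difference comes from a boundary layer. At high frequencies the input reaches only a thin layer at the boundary. The sensors do not see this layer, but the weight $\|w-Eu\|^2$ does, and it creates a term $s^{-5/2}$ in $T(s)$.

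Section 2 describes the controller and formulates the problem. Section 3 treats Hankel operators in an abstract setting. Sections 4 and 5 deal with the two choices of weights, and each ends with a particular PDE model.

### Notation

We write $\mathcal S_\theta=\{s\neq0:|\arg s|\le\pi-\theta\}$, and $\hat f$ for the Laplace transform of $f$. The singular values of $H$ are $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$, and $\mathcal N(H,\Lambda)$ counts those exceeding $e^{-\Lambda}$. Recall that
$$\mathcal N(H+H',\Lambda)\le\mathcal N(H,\Lambda+1)+\mathcal N(H',\Lambda+1),$$
and that a perturbation of rank $r$ shifts indices by at most $r$. The symbol $\lesssim$ hides a constant factor, and $\mu$ is a positive constant that may change from line to line.

## 2. Boundary control systems and the order of the controller

### 2.1. The extended system

**Assumptions on the system.** Assumption P1 is always in force. The other two are used only where stated.

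- **Assumption P1.** $\Omega$ is a bounded Lipschitz domain, $\nu>0$, and $\alpha\in L^\infty$, $\beta\in W^{1,\infty}$ are real. The $\psi_j\in H^{1/2}(\partial\Omega)$ are linearly independent. The $c_j\in L^2(\Omega)$ have compact support in $\Omega$.
- **Assumption P2.** $\partial\Omega$ is of class $C^{1,1}$.
- **Assumption P3.** $\partial\Omega,\alpha,\beta,\psi_j,c_j$ are of class $C^\infty$, up to the boundary.

Let $A_0$ be the Dirichlet realization of $\mathcal A$ in complex $L^2(\Omega)$, let $A_{\rm rc}=\mathcal A-\nu\Delta$, and fix $\eta\ge0$. For $u\in\mathbb C^m$, let $Eu\in H^1(\Omega)$ solve $\nu\Delta Eu=\eta Eu$ with boundary value $\sum u_j\psi_j$. The extended system of [16] on $X=L^2(\Omega)\times\mathbb C^m$ is
$$
A=\begin{bmatrix}A_0&A_{\rm rc}E\\0&\eta I\end{bmatrix},\qquad B=\begin{bmatrix}-E\\I\end{bmatrix},\qquad C=\begin{bmatrix}C_0&C_0E\end{bmatrix}.
$$
The solution of $\mathcal Aw=sw$ with boundary value $\sum u_j\psi_j$ is $D(s)u$, where
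$$
D(s)=E+(s-A_0)^{-1}(A_{\rm rc}E-(s-\eta)E).
$$
The plant has the transfer function $P(s)=C_0D(s)$, and
$$
(s-A)^{-1}B=\frac1{s-\eta}\begin{bmatrix}D(s)-E\\I\end{bmatrix},\qquad C(s-A)^{-1}B=\frac{P(s)}{s-\eta}.
\tag{2.1}
$$

The next lemma uses the exponential weights of Combes and Thomas [1].

**Lemma 2.1.** *Let $\theta\in(0,\pi)$. There is $\mu>0$ such that, for all large $s\in\mathcal S_\theta$ and all real Lipschitz $\varphi$ with $|\nabla\varphi|\le\mu|s|^{1/2}$,*
$$
\|e^\varphi(s-A_0)^{-1}f\|\lesssim|s|^{-1}\|e^\varphi f\|,\qquad \|P(s)\|\lesssim e^{-\mu|s|^{1/2}}.
$$

*Proof.* Test $(s-A_0)w=f$ with $e^{2\varphi}w$ and put $v=e^\varphi w$. This gives
$$
s\|v\|^2+\nu\|\nabla v\|^2=\langle e^\varphi f,v\rangle+O\big((\mu+|s|^{-1/2})(|s|\|v\|^2+\|\nabla v\|^2)\big).
$$
The left side has modulus at least $\sin(\theta/2)(|s|\|v\|^2+\nu\|\nabla v\|^2)$, so the error can be absorbed. The case $\varphi=0$ and the Lax–Milgram lemma give invertibility.

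For the second bound, take a smooth $\chi$ equal to $1$ near $\partial\Omega$ whose support does not meet the supports of the sensors. Then
$$P(s)u=-C_0(s-A_0)^{-1}(s-\mathcal A)(\chi Eu),$$
and $(s-\mathcal A)(\chi Eu)$ has $L^2$ norm $O(|s||u|)$. Apply the first bound with $\varphi=\mu|s|^{1/2}\operatorname{dist}(\cdot,\operatorname{supp}\chi)$ and decrease $\mu$. ∎

### 2.2. The controller

Let $(G_1,G_2)$ be the internal model of [16]. We only use that the matrix $G_1$ has imaginary spectrum. For bounded weights $Q_0,Q_1,Q_2$, matrices $R_1,R_2>0$ and shifts $\alpha_1,\alpha_2\ge0$, put
$$
A_c=\begin{bmatrix}G_1&G_2C\\0&A\end{bmatrix},\qquad B_c=\begin{bmatrix}0\\B\end{bmatrix},\qquad \mathcal Q=\begin{bmatrix}Q_0^*Q_0&0\\0&Q_1^*Q_1\end{bmatrix}.
$$
The gains $L=-\Sigma C^*R_1^{-1}$ and $K=[K_1,K_2]=-R_2^{-1}B_c^*\Pi$ are determined by the Riccati equations
$$
(A+\alpha_1)\Sigma+\Sigma(A+\alpha_1)^*-LR_1L^*+Q_2Q_2^*=0,
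\tag{2.2}
$$
$$
(A_c+\alpha_2)^*\Pi+\Pi(A_c+\alpha_2)-K^*R_2K+\mathcal Q=0.
\tag{2.3}
$$

- **Assumption R.** $\Sigma$ and $\Pi$ are bounded nonnegative weak solutions of (2.2) and (2.3), and $A_L=A+LC$ is exponentially stable.

This holds under the usual stabilizability and detectability conditions on the shifted systems. The system to be reduced is
$$
T(s)=K_2(s-A_L)^{-1}[B,\;L]=:[T_B(s),\;T_L(s)].
$$

### 2.3. The controller order problem

Let $\mathcal P$ be the class of matrix functions that are meromorphic in $\mathbb C$, have no poles in $\operatorname{Re}s\ge0$, and are $O(|s|^{-1})$ at infinity in every $\mathcal S_\theta$. By Lemma 2.1 and bounded perturbation, the resolvents of $A$, $A_L$ and $A_c$ are compact and are $O(|s|^{-1})$ in these sectors. Hence $T\in\mathcal P$.

The stable part of $P$ is obtained by subtracting its finitely many unstable principal parts, and it also lies in $\mathcal P$. Singular values and orders of $P$ always refer to this part.

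Each $G\in\mathcal P$ is the Laplace transform of a bounded, exponentially decaying function $h$. Its Hankel operator $H_G$ on $L^2(0,\infty)$ has kernel $h(t+t')$, and we put $\sigma_n(G)=\sigma_n(H_G)$. We use the standard bounds [2, 4]
$$
\sigma_{r+1}(G)\le\inf_{G_r}\|G-G_r\|_\infty\le2\sum_{n>r}\sigma_n(G),
\tag{2.4}
$$
where $G_r$ ranges over stable rational functions of McMillan degree at most $r$. The right side is the Balanced Truncation bound. The problem is to find the growth of $r(T,\varepsilon)$ as $\varepsilon\to0$. All our statements about orders follow from (2.4) and the corresponding statements about $\sigma_n$.

**Remark 2.2.** The algorithm in [16] reduces a Galerkin version $T^N$ of $T$. Whenever $\|T^N-T\|_\infty\le\varepsilon/2$, we have $r(T,2\varepsilon)\le r(T^N,\varepsilon)\le r(T,\varepsilon/2)$. Our asymptotic orders therefore also hold for discretizations of that accuracy.

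## 3. Hankel operators with a branch point at infinity

### 3.1. Contour representation

For $a\ge1$ and $0<\theta\le\pi/4$, let $\Gamma=\Gamma_{a,\theta}$ consist of the two rays $a+te^{\pm i\theta}$, $t\ge0$, oriented upwards. Put $\Gamma_{a,0}=[a,\infty)$. We have $|\hat f(a+te^{i\theta})|\le\widehat{|f|}(t\cos\theta)$, and the Laplace transform is bounded on $L^2(0,\infty)$. Hence
$$
\int_0^\infty|\hat f(a+te^{i\theta})|^2dt\lesssim\|f\|^2\quad\text{uniformly in }a\text{ and }|\theta|\le\pi/3.
\tag{3.1}
$$

For a bounded $p\times m$ function $F$ on $\Gamma$, let $\mathcal H[F]$ be the Hankel operator with $h(t)=\frac1{2\pi i}\int_\Gamma e^{-zt}F(z)dz$. Thus
$$
\langle\mathcal H[F]f,g\rangle=\frac1{2\pi i}\int_\Gamma\langle F(z)\hat f(z),\hat g(\bar z)\rangle\,dz.
$$
If $G\in\mathcal P$ and $\Gamma$ avoids the poles of $G(-z)$, then Laplace inversion and the residue theorem give
$$
H_G=\mathcal H[G(-\,\cdot)]+H_0.
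\tag{3.2}
$$
The rank of $H_0$ is at most $m$ times the total order of the finitely many poles to the left of $\Gamma$.

Put $\varsigma(z)=i\operatorname{sign}\operatorname{Im}z$. If $F$ is bounded and analytic in $\operatorname{Re}z>a-1$, moving both rays to the real axis gives
$$
\mathcal H[F]=0,\qquad\langle\mathcal H[\varsigma F]f,g\rangle=\frac1\pi\int_a^\infty\langle F(x)\hat f(x),\hat g(x)\rangle\,dx.
\tag{3.3}
$$

For a bounded weight $w\ge0$, define $J_w:L^2(0,\infty)\to L^2(\Gamma)$ by $J_wf=w(|z|)^{1/2}\hat f(z)$. If $\|F(z)\|\le w(|z|)$, then $\mathcal H[F]=(J_w\otimes I_p)^*Y(J_w\otimes I_m)$ with $\|Y\|\le1$. As in Parfenov's method [14], Horn's inequality yields
$$
\prod_{j\le n}\sigma_j(\mathcal H[F])\le\prod_{j\le n}\sigma_{\lceil j/p\rceil}(J_w)\,\sigma_{\lceil j/m\rceil}(J_w).
\tag{3.4}
$$

To pass from products to individual values, we use the following fact. Let $\phi(n)$ be a positive multiple of $\sqrt n$ or of $n/\log(n+1)$. Then
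$$
x_n\text{ nondecreasing and }\sum_{j\le n}x_j\sim\sum_{j\le n}\phi(j)\quad\Longrightarrow\quad x_n\sim\phi(n).
\tag{3.5}
$$
To see this, compare $x_n$ with the averages of $x_j$ over $((1-\delta)n,n]$ and $(n,(1+\delta)n]$, and let $\delta\to0$.

### 3.2. Blaschke products and Cauchy matrices

For $0\le\theta\le\pi/4$ put
$$
g_\theta(t)=\tfrac12\log\frac{\cosh t+\cos\theta}{\cosh t-\cos\theta}=2\sum_{j\text{ odd}}\frac{e^{-j|t|}\cos j\theta}j,\qquad I_\theta=\int_{\mathbb R}g_\theta=\pi\Big(\frac\pi2-\theta\Big).
$$
The function $g_\theta(t)$ decreases in both $|t|$ and $\theta$. For $z=xe^{t\pm i\theta}$ with $x>0$, we have $|(z-x)/(z+x)|=e^{-g_\theta(t)}$.

Let $e_x(t)=\sqrt{2x}\,e^{-xt}$. For distinct points $x_j=e^{y_j}$, the Gram matrix of the $e_{x_j}$ is $\mathbf C=[2\sqrt{x_jx_l}/(x_j+x_l)]$. Cauchy's determinant formula gives
$$
\det\mathbf C=e^{-\sum_j\Xi_j},\qquad(\mathbf C^{-1})_{jj}=e^{2\Xi_j},\qquad\text{where }\ \Xi_j=\sum_{l\ne j}g_0(y_l-y_j).
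\tag{3.6}
$$

The next lemma is a form of Newman's construction [11].

**Lemma 3.1.** *Let $\theta>0$, let $\Gamma$ be $\Gamma_{a,\theta}$ or $\Gamma_{a,0}$, and let $0\le\varrho\in L^1(\mathbb R)$ have compact support. On a subspace of codimension at most $\int\varrho$,*
$$
\|J_wf\|\lesssim\|f\|\sup_{x\ge a}w(x)^{1/2}e^{-(g_\theta*\varrho)(\log x)}.
$$
*The constant depends only on $\theta$.*

*Proof.* Choose $y_j$ with $\int_{-\infty}^{y_j}\varrho=j$ for $1\le j\le\int\varrho$. Their counting function differs from $\int_{-\infty}^y\varrho$ by at most $1$. Integration by parts gives
$$\Big|\sum_jg_\theta(y-y_j)-(g_\theta*\varrho)(y)\Big|\le2g_\theta(0).$$
So the Blaschke product $\mathcal B$ with zeros $e^{y_j}$ satisfies $|\mathcal B(z)|\lesssim e^{-(g_\theta*\varrho)(\log|z|)}$ for $|\arg z|\le\theta$. If $\hat f$ vanishes at these zeros, then $\hat f=\mathcal B\hat f_1$ with $\|f_1\|=\|f\|$. Apply (3.1) to $f_1$. ∎

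Write $J_\gamma$ for $J_w$ with $w(x)=x^{-\gamma}$, $\gamma>0$. The case $\theta=0$ of the next lemma is the continuous form of Widom's law [20]. We include a proof.

**Lemma 3.2.** *As $\Lambda\to\infty$, $\mathcal N(J_\gamma^*J_\gamma,\Lambda)\le(1+o(1))\Lambda^2/(4\gamma I_\theta)$. For $\theta=0$, $\mathcal N(J_\gamma^*J_\gamma,\Lambda)\sim\Lambda^2/(2\pi^2\gamma)$.*

*Proof.* For $\theta>0$ take $\varrho(y)=(\Lambda-\gamma y)/(2I_\theta)$ on $[-\log\Lambda,\Lambda/\gamma]$. Since $g_\theta$ is even and $O(e^{-|t|})$, we have $(g_\theta*\varrho)(y)\ge(\Lambda-\gamma y)/2-O(1)$ for $y\ge0$. Lemma 3.1 gives the upper bound. For $\Gamma_{a,0}$, use the same density and let $\theta\to0$.

For the lower bound let $q=J_\gamma^*J_\gamma$, and take $\varrho(y)=(\Lambda-\gamma y)/\pi^2$ on $[\log a,\Lambda/\gamma]$. Choose $y_1<\dots<y_n$ as in Lemma 3.1. Then $n\sim\Lambda^2/(2\pi^2\gamma)$, and the gaps are at least $h=\pi^2/\Lambda$. Each gap has $\varrho$-mass one, so monotonicity of $g_0$ gives
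$$\Xi_j\le(g_0*\varrho)(y_j)\le(\Lambda-\gamma y_j)/2+O(1).$$

For $0\le t\le h$ put $x_j=e^{y_j+t}$ and define $\langle q_tf,f\rangle=\frac12\sum_jx_j^{-\gamma}|\langle f,e_{x_j}\rangle|^2$. Then $q\ge\int_0^hq_t\,dt$. By (3.6),
$$\sigma_n(q_t)\ge\Big(2\sum_jx_j^\gamma e^{2\Xi_j}\Big)^{-1}\gtrsim e^{-\Lambda}/n.$$
Take traces over the orthogonal complement of the first $n-1$ eigenvectors of $q$. This gives $\sum_{j\ge n}\sigma_j(q)\gtrsim\Lambda^{-3}e^{-\Lambda}$. By the upper bound, the terms with $j>\Lambda^3$ contribute $O(e^{-2\Lambda})$. Hence $\sigma_n(q)\gtrsim\Lambda^{-6}e^{-\Lambda}$. ∎

### 3.3. Asymptotics without positivity

Call a function of $z$ *regular* if it is bounded and analytic in some right half-plane. Asymptotic relations in $z$ are understood as $z\to\infty$ with $\theta\le|\arg z|\le\pi/4$, for every fixed $\theta>0$. Their constants may depend on $\theta$.

Let $\mathcal M_\gamma$ be the class of functions $F$ such that, for every $N$, there are regular $F_0,F_1$ with
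$$
F=F_0+\varsigma z^{-\gamma}F_1+O(|z|^{-N}).
\tag{3.7}
$$
This class is closed under sums and under multiplication by regular functions.

**Theorem 3.3.** *Let $G\in\mathcal P$ have $m$ rows, and let $\gamma>0$.*

*(i) Suppose that $G$ is square and $G(-z)=F_0(z)+\varsigma z^{-\gamma}M+O(|z|^{-\gamma-\delta})$, where $F_0$ is regular, $M$ is invertible, and $\delta>0$ is independent of $\theta$. Then $\log\sigma_n(G)\sim-\pi\sqrt{2\gamma n/m}$.*

*(ii) If $G(-\,\cdot)\in\mathcal M_\gamma$, then $\log\sigma_n(G)\le-(\pi-o(1))\sqrt{2\gamma n/m}$, for any number of columns.*

*Proof.* In (i) we may assume $M=I$, since multiplication by $M^{-1}$ changes singular values by bounded factors.

**Step 1. "Lower bound in (i)"**

Fix a small $\theta$ and a large $a$ such that $\Gamma=\Gamma_{a,\theta}$ avoids the poles. By (3.2) and (3.3), $H_G$ is a finite-rank perturbation of an operator $H$ with
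$$
\langle Hf,f\rangle=\frac{q(f)}\pi+O\Big(\int_\Gamma|\hat f|^2|z|^{-\gamma-\delta}|dz|\Big),\qquad q(f)=\int_a^\infty|\hat f(x)|^2x^{-\gamma}dx.
\tag{3.8}
$$
By Lemma 3.2, there is a space of scalar functions of dimension $(1+o(1))\Lambda^2/(2\pi^2\gamma)$ on which $\|f\|^2\le e^\Lambda q(f)$.

Apply the $L^2$ three-lines theorem to $e^{\zeta/2}\hat f(a+e^\zeta)(a+e^\zeta)^{-\gamma/2}$ in the strips $0\le\pm\operatorname{Im}\zeta\le\pi/4$. By (3.1), on this space
$$
\int_\Gamma|\hat f|^2|z|^{-\gamma}|dz|\lesssim q(f)^{1-4\theta/\pi}\|f\|^{8\theta/\pi}\le e^{4\theta\Lambda/\pi}q(f).
$$
Since $4/\pi<2$, the part $|z|>e^{2\theta\Lambda/\delta}$ of the error in (3.8) is $o(1)q(f)$.

For the remaining part, apply Lemma 3.1 with $w$ the indicator of $x\le e^{2\theta\Lambda/\delta}$ and with $\varrho=\Lambda/\int_0^1g_{\pi/4}$ on $[0,2\theta\Lambda/\delta]$. This costs $O(\theta\Lambda^2/\delta)$ dimensions, with an absolute constant. On the resulting subspace, that part is $\lesssim e^{-2\Lambda}\|f\|^2\le e^{-\Lambda}q(f)$.

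On the sum of $m$ copies of this subspace, $\operatorname{Re}\langle Hf,f\rangle\ge e^{-\Lambda}\|f\|^2/(2\pi)$ for large $\Lambda$. Letting $\Lambda\to\infty$ and then $\theta\to0$, we get
$$\log\sigma_n(G)\ge-(\pi+o(1))\sqrt{2\gamma n/m}.$$

**Step 2. "Upper bound in (i)"**

On $\Gamma$ we have $G(-z)-F_0(z)=O(|z|^{-\gamma})$. By (3.2)–(3.4) and Lemma 3.2, after letting $\theta\to0$,
$$
\sum_{j\le n}\log\sigma_j(G)\le-(\pi-o(1))\sum_{j\le n}\sqrt{2\gamma j/m}.
$$
Step 1 gives the reverse inequality, and (3.5) proves (i).

**Step 3. "Proof of (ii)"**

Fix $N$ in (3.7), take $\theta=\pi/4$, and choose $a$ large. The maps $\hat f\mapsto(F_1\hat f)(\cdot+a-1)$ and $\hat g\mapsto\hat g(\cdot+a-1)$ are bounded into the $\mathbb C^m$-valued Hardy space. By (3.3), $\mathcal H[\varsigma z^{-\gamma}F_1]$ factors through these maps and the positive form
$$\int_1^\infty(x+a-1)^{-\gamma}|\hat f(x)|^2dx\le\int_1^\infty x^{-\gamma}|\hat f(x)|^2dx.$$
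By Lemma 3.2, its counting function is at most $(m/(2\pi^2\gamma)+o(1))\Lambda^2$.

The operator of the remainder in (3.7) has the left factor $(J_N\otimes I_m)^*$. Its counting function is therefore at most $(m/(NI_{\pi/4})+o(1))\Lambda^2$. Add the two bounds and let $N\to\infty$. ∎

## 4. The controller with state weights

### 4.1. The decay law

We consider the weights
$$
Q_1(v,u)=(v+\tau Eu,\;u),\qquad\tau\in\mathbb R.
\tag{4.1}
$$
The value $\tau=0$ is the identity weight of [16]. The value $\tau=1$ penalizes the physical state $w=v+Eu$.

**Theorem 4.1.** *Let P1, P2 and R hold, and let $Q_1$ be given by (4.1) with $\tau\ne\frac12$.*

*(i) For every $Q_2$, $\log\sigma_n(T_B)\sim-\pi\sqrt{5n/m}$. Consequently $r(T,\varepsilon)\ge(\frac m{5\pi^2}-o(1))\log^2\frac1\varepsilon$.*

*(ii) If also P3 holds and $Q_2Q_2^*=I$, then*
$$
\log\sigma_n(T)\sim-\pi\sqrt{\frac{5n}m},\qquad r(T,\varepsilon)\sim\frac m{5\pi^2}\log^2\frac1\varepsilon.
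$$

*Proof.* Put $s=-z$, $s'=\bar z-2\alpha_2$, $k=\sqrt{s/\nu}$ and $k'=\sqrt{s'/\nu}$. The real parts of $k$ and $k'$ are comparable to $|z|^{1/2}$. Let $S(s)=(s-A_c)^{-1}B_c$ and $S^\sharp(z)=S(s')^*$. The function $S^\sharp$ is regular and $O(|z|^{-1})$.

**Step 1. "Elimination of the Riccati operator"**

We use a polarized form of Kalman's return difference identity [7]. Test (2.3) with $x=(s-A_c)^{-1}\phi$ and $x'=S(s')u'$. Since $s+\bar s'+2\alpha_2=0$, we obtain
$$
\langle R_2Kx,(I-KS(s'))u'\rangle=\langle\Pi\phi,x'\rangle-\langle\mathcal Qx,x'\rangle.
$$
The function $\Theta=R_2^{-1}(I-S^\sharp K^*)^{-1}=R_2^{-1}+O(|z|^{-1})$ is regular, and
$$
K(s-A_c)^{-1}\phi=\Theta S^\sharp\Pi\phi-\Theta S^\sharp\mathcal Q(s-A_c)^{-1}\phi.
\tag{4.2}
$$
On the right, the unknown operator $\Pi$ enters only through regular functions.

**Step 2. "The boundary layer"**

By P2, there is $\rho\in C^{1,1}(\overline\Omega)$ that is positive in $\Omega$ and equals the distance to $\partial\Omega$ near $\partial\Omega$. Let $\Psi=Eu$ and $\Psi'=Eu'$. Let $\mathsf G>0$ be the Gram matrix defined by $\langle\mathsf Gu,u'\rangle=\int_{\partial\Omega}\Psi\overline{\Psi'}$. The divergence theorem gives
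$$
\lambda\int_\Omega e^{-\lambda\rho}|\nabla\rho|^2\Psi\overline{\Psi'}=\langle\mathsf Gu,u'\rangle+\int_\Omega e^{-\lambda\rho}\,\nabla\cdot(\Psi\overline{\Psi'}\nabla\rho).
$$
Let $\lambda\to\infty$ with $\operatorname{Re}\lambda\gtrsim|\lambda|$. Removing the factor $|\nabla\rho|^2$ then causes an exponentially small error. Taking $\lambda$ real and $\Psi'=\Psi$ shows first that $\|e^{-\lambda\rho}\Psi\|=O(|\lambda|^{-1/2})$. The last integral is therefore $O(|\lambda|^{-1/2})$, and
$$
\int_\Omega e^{-\lambda\rho}\Psi\overline{\Psi'}=\lambda^{-1}\langle\mathsf Gu,u'\rangle+O(|\lambda|^{-3/2}).
\tag{4.3}
$$

With $\mathcal T=2\nu\nabla\rho\cdot\nabla+\nu\Delta\rho-\beta\cdot\nabla\rho$, we have
$$
(s-\mathcal A)(e^{-k\rho}f)=e^{-k\rho}\big[s(1-|\nabla\rho|^2)f+k\mathcal Tf-\mathcal Af\big].
\tag{4.4}
$$
Take $f=\Psi$, for which $\mathcal T\Psi$ and $\mathcal A\Psi$ lie in $L^2$. Lemma 2.1 with $\varphi=\mu|z|^{1/2}\rho$ gives
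$$\|e^\varphi(D(s)u-e^{-k\rho}\Psi)\|=O(|z|^{-1/2}),$$
and the same holds at $s'$. Also $\|e^{-\varphi}\Psi\|=O(|z|^{-1/4})$. By (4.3), up to errors $O(|z|^{-3/4})$,
$$
E^*D(s)=\frac{\mathsf G}k,\qquad D(s')^*E=\frac{\mathsf G}{\bar k'},\qquad D(s')^*D(s)=\frac{\mathsf G}{k+\bar k'}.
\tag{4.5}
$$

**Step 3. "The branch point"**

Up to $O(|z|^{-3/2})$, the three scalar factors in (4.5) equal $\sqrt{\nu/z}$ times $\varsigma$, $1$ and $(1+\varsigma)/2$, respectively. By (2.1) and Lemma 2.1, the internal model component of $S$ is exponentially small. The function component of $Q_1(s-A)^{-1}B$ is $(D(s)-(1-\tau)E)/(s-\eta)$. Hence
$$
-S^\sharp\mathcal QS(s)=\frac{I+(1-\tau)^2E^*E+(\tau-\frac12)(1+\varsigma)\sqrt{\nu/z}\,\mathsf G+O(|z|^{-3/4})}{(z+\eta)(z-2\alpha_2-\eta)}.
$$
The resolvent identity gives
$$
T_B(s)=KS(s)+\big[T_L(s)-K_1(s-G_1)^{-1}G_2\big]\frac{P(s)}{s-\eta},
$$
and the last term is exponentially small. Using (4.2) with $\phi=B_cu$, we find a regular $F_0$ such that
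$$
T_B(-z)=F_0(z)+\varsigma z^{-5/2}\,(\tau-\tfrac12)\sqrt\nu\,R_2^{-1}\mathsf G+O(|z|^{-11/4}).
\tag{4.6}
$$
Theorem 3.3(i) applies with $\gamma=5/2$ and $\delta=1/4$. Since $\sigma_n(T)\ge\sigma_n(T_B)$, this proves (i).

**Step 4. "Complete expansions"**

Assume now the hypotheses of (ii). By Theorem 3.3(ii), it suffices to show that $T(-z)$ belongs to $\mathcal M:=\mathcal M_{5/2}$. Put $\mathcal D=C^\infty(\overline\Omega)\times\mathbb C^m$ and $\mathcal D_0=C_c^\infty(\Omega)\times\mathbb C^m$. By elliptic regularity, $B$ maps into $\mathcal D$.

For $f\in C^\infty(\overline\Omega)$ and every $N$, the classical boundary layer construction [19] gives, in $L^2$,
$$
(s-A_0)^{-1}f=\sum_{j=1}^Ns^{-j}\mathcal A^{j-1}f+e^{-k\rho}\sum_{j=2}^{2N}k^{-j}f_j+O(|s|^{-N}).
\tag{4.7}
$$
Here the $f_j$ are smooth and independent of $s$. To construct them, put $f_1=0$ and solve $\mathcal Tf_{j+1}=\mathcal Af_j$ along the normals in a collar, with boundary values $f_{2j}=-\nu^{-j}\mathcal A^{j-1}f$ and $f_{2j+1}=0$. Then cut them off inside the collar. The sum in (4.7) vanishes on $\partial\Omega$, and by (4.4) its residual is $O(|s|^{-N})$. Lemma 2.1 gives (4.7).

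Let $\phi\in\mathcal D$. By the triangular form of $A$, both $(s-A)^{-1}\phi$ and $(s'-A)^{-1}B$ have expansions of this type. Insert them into $S^\sharp\mathcal Q(s-A_c)^{-1}(0,\phi)$, where the internal model component of $S^\sharp$ is again negligible. The resulting integrals have the form $\int_\Omega e^{-\lambda\rho}f$, with $f$ smooth and $\lambda\in\{0,k,\bar k',k+\bar k'\}$. For $\lambda\ne0$, repeated integration by parts along the normals expands them in powers of $\lambda^{-1}$. We obtain complete asymptotic expansions
$$
S^\sharp\mathcal Q(s-A_c)^{-1}(0,\phi)\sim\sum_{j\ge4}a_j^\pm z^{-j/2}\qquad\text{for }\pm\operatorname{Im}z>0.
$$
Since $s(s-A_c)^{-1}\to I$ strongly, $a_4^+=a_4^-=-B_c^*\mathcal Q(0,\phi)$. So this function lies in $\mathcal M$. By (4.2), so does
$$
K(s-A_c)^{-1}(0,\phi)=K_2(s-A)^{-1}\phi+K_1(s-G_1)^{-1}G_2C(s-A)^{-1}\phi.
$$

The space $\mathcal D_0$ is invariant under $A^*$ and contains the range of $C^*$. Hence, for every $N$,
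$$
C(s-A)^{-1}=\sum_{j<N}s^{-j-1}(A^{*j}C^*)^*+O(|s|^{-N}).
\tag{4.8}
$$
It follows that $K_2(s-A)^{-1}\phi\in\mathcal M$ for all $\phi\in\mathcal D$.

**Step 5. "The output injection"**

Let $\phi\in\mathcal D_0$. Equation (2.2) gives $\Sigma\phi\in D(A)$ and $A\Sigma\phi=-\phi-\Sigma\phi_1$, where $\phi_1=(A^*+C^*L^*+2\alpha_1)\phi\in\mathcal D_0$. Thus
$$
K_2(s-A)^{-1}\Sigma\phi=s^{-1}\big[K_2\Sigma\phi-K_2(s-A)^{-1}\phi-K_2(s-A)^{-1}\Sigma\phi_1\big].
$$
After $N$ iterations, the left side is an element of $\mathcal M$ plus $O(|s|^{-N})$. As $N$ is arbitrary and $L=-\Sigma C^*R_1^{-1}$, we get $K_2(s-A)^{-1}L\in\mathcal M$. Finally,
$$
T_L=K_2(s-A)^{-1}L\,\big(I-C(s-A)^{-1}L\big)^{-1},\qquad T_B=K_2(s-A)^{-1}B+T_LC(s-A)^{-1}B.
$$
By (4.8), both functions lie in $\mathcal M$. ∎

**Remark 4.2.** The exclusion of $\tau=\frac12$ is necessary. For the weight $\|w-\frac12Eu\|^2+|u|^2$, the singular term in (4.6) vanishes. Step 2 of the proof of Theorem 3.3 then applies with $\gamma=11/4$, so the law for $T_B$ in (i) fails.

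### 4.2. A 2D diffusion-reaction-convection model

In the example of [16, Section 4.3], the boundary consists of segments and circular arcs joined tangentially, so it is $C^{1,1}$. The two actuators are Lipschitz with disjoint supports, the sensors are indicators of interior rectangles, and $\tau=0$. Under Assumption R, Theorem 4.1(i) gives
$$r(T,\varepsilon)\ge\Big(\frac2{5\pi^2}-o(1)\Big)\log^2\frac1\varepsilon.$$
No choice of $\eta$, $\alpha_1$, $\alpha_2$, $R_1$, $R_2$ or the internal model removes this bound.

## 5. The controller with input and output weights

### 5.1. Nearly geometric decay

Put
$$
b=\frac{\pi^2d}{8(d-1)}\Big(\frac1m+\frac1p\Big).
$$

**Theorem 5.1.** *Let P1 hold. Let $G=P$, or let $G=T$ where $Q_1=C$, $Q_2=B$ and R holds. Then*
$$
\sigma_n(G)\le\big(\sigma_1(G)\cdots\sigma_n(G)\big)^{1/n}\le\exp\Big(-(b-o(1))\frac n{\log n}\Big).
\tag{5.1}
$$
*In particular, $r(G,\varepsilon)\le(b^{-1}+o(1))\log\frac1\varepsilon\,\log\log\frac1\varepsilon$.*

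For the model in Section 4.2, $b^{-1}=4/\pi^2$. The dimension enters through the following lemma, which needs no basis of eigenfunctions of $A_0$.

**Lemma 5.2.** *Fix $\theta\in(0,\pi/4]$. For every large $R$ there is $a\in[R,2R]$ such that*
$$\|P(-z)\|\le\exp\big(O(R^{d/2})-\mu|z|^{1/2}\big)\quad\text{on }\Gamma_{a,\theta},$$
*and the poles of $P(-z)$ to the left of $\Gamma_{a,\theta}$ have total order $O(R^{d/2})$.*

*Proof.* Points with $|z|\ge4R$ on or to the left of $\Gamma_{a,\theta}$ satisfy $|\arg z|\ge\theta/2$, so Lemma 2.1 covers them. It remains to treat $|s|\le4R$.

Let $\mathsf P_R$ be the spectral projection of the Dirichlet operator $-\nu\Delta$ for $[0,200R]$. Its rank is $O(R^{d/2})$. The operator $A'=A_0-200R\mathsf P_R$ satisfies $\operatorname{Re}\langle-A'v,v\rangle\ge(100R-O(1))\|v\|^2$. Hence $\|(s-A')^{-1}\|\le1/(40R)$ for $|s|\le50R$.

On the range of $\mathsf P_R$ put $W(s)=I-200R\,\mathsf P_R(s-A')^{-1}\mathsf P_R$. Then $\|W(s)\|\le6$, and
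$$
(s-A_0)^{-1}=(s-A')^{-1}+200R\,(s-A')^{-1}\mathsf P_RW(s)^{-1}\mathsf P_R(s-A')^{-1}.
$$
So $\det W$ and $P\det W$ are analytic and bounded by $e^{O(R^{d/2})}$ in $|s|\le50R$.

By Lemma 2.1, $W(R)^{-1}=I+200R\,\mathsf P_R(R-A_0)^{-1}\mathsf P_R$ is uniformly bounded. Hence $|\det W(R)|\ge e^{-O(R^{d/2})}$. Jensen's formula at the center $R$ gives the pole count.

We now use Cartan's minimum modulus theorem [8, Chapter I, Theorem 11]. If $f$ is analytic in $|\zeta|\le2et$ and $f(0)=1$, then $\log|f|\ge-O_\delta(\log\max|f|)$ in $|\zeta|\le t$, outside discs whose radii sum to at most $\delta t$. With $t=5R$ this gives $|\det W(s)|\ge e^{-O(R^{d/2})}$ in $|s|\le4R$, outside discs whose radii sum to at most $R\sin\theta/8$. The values of $a$ for which $-\Gamma_{a,\theta}$ meets one of these discs form a set of measure at most $R/2$. Any other $a\in[R,2R]$ will do. ∎

*Proof of Theorem 5.1.*

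**Step 1. "The plant"**

Fix a small $\theta$, and apply Lemma 5.2 with $R=n^{2/d-\theta}$. By (3.2) and (3.3), $H_P$ differs from $\mathcal H[P(-\,\cdot)]$ by an operator of rank $O(n^{1-\theta d/2})$. On the contour, $\|P(-z)\|\le e^{o(n/\log n)}w(|z|)$ with $w(x)=e^{-\mu\sqrt x}$.

Put $\ell=2-2/d+3\theta$. For $0\le j\le n$, apply Lemma 3.1 with the constant density $\varrho=j/(\ell\log n)$ on $[(2/d-2\theta)\log n,\,(2+\theta)\log n]$. For $R\le x\le n^2$,
$$(g_\theta*\varrho)(\log x)\ge\frac{(I_\theta-O(n^{-\theta}))\,j}{\ell\log n},$$
while $w(x)\le e^{-\mu n}$ for $x\ge n^2$. Hence, uniformly in $j\le n$,
$$
\log\sigma_{j+1}(J_w)\le-\frac{I_\theta\,j}{\ell\log n}+o\Big(\frac n{\log n}\Big).
$$
By (3.4),
$$
\sum_{j\le n}\log\sigma_j(P)\le-\Big(\frac{I_\theta}{2\ell}\Big(\frac1m+\frac1p\Big)-o(1)\Big)\frac{n^2}{\log n}.
$$
Letting $\theta\to0$ proves (5.1) for $P$.

Fix $\alpha_0>\max\{\alpha_1,\alpha_2\}$. The same proof gives (5.1) for the stable part $\tilde P$ of $P(s-\alpha_0)/(s-\alpha_0-\eta)$. Indeed, the shift only changes the reaction coefficient, and the scalar factor is bounded on the contour.

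**Step 2. "Transfer to the controller"**

As in [13, 17], we compare the Riccati solutions with open-loop Gramians. Let $\mathsf P$ be the spectral projection of $A$ for $\operatorname{Re}s<-\alpha_0$, so that $I-\mathsf P$ has finite rank. Define maps into $L^2(0,\infty)$ by
$$
\mathfrak Cx=Ce^{t(A+\alpha_0)}\mathsf Px,\qquad\mathfrak B^*x=B^*e^{t(A^*+\alpha_0)}\mathsf P^*x.
$$
Then $H_{\tilde P}=\mathfrak C\mathfrak B$. Likewise $H_T=\mathfrak C_T\mathfrak B_T$, where $\mathfrak C_Tx=K_2e^{tA_L}x$ and $\mathfrak B_T^*x=[B,L]^*e^{tA_L^*}x$.

For $x\in\mathsf PX$ put
$$
\zeta(t)=-\int_t^\infty e^{(t-t')G_1}G_2Ce^{t'A}x\,dt'.
$$
Since $e^{tG_1}$ grows at most polynomially in $|t|$, we have $|\zeta(t)|\lesssim e^{-\alpha_0t}\|\mathfrak Cx\|$. The function $x_c(t)=e^{\alpha_2t}(\zeta(t),e^{tA}x)$ is a decaying trajectory of $A_c+\alpha_2$. Integrate (2.3) along it, first for $x\in D(A)$ and then by density. Since $Q_1=C$,
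$$
\langle\Pi x_c(0),x_c(0)\rangle+\int_0^\infty\langle R_2Kx_c,Kx_c\rangle\,dt=\int_0^\infty\langle\mathcal Qx_c,x_c\rangle\,dt\lesssim\|\mathfrak Cx\|^2.
$$
Hence $\|K_2e^{tA}x\|_{L^2}\lesssim\|\mathfrak Cx\|$. Duhamel's formula reads
$$e^{tA_L}x=e^{tA}x+\int_0^te^{(t-t')A_L}LCe^{t'A}x\,dt',$$
so stability of $A_L$ gives $\|\mathfrak C_Tx\|\lesssim\|\mathfrak Cx\|$.

For $x\in\mathsf P^*X$, integrate (2.2) along $e^{t(A^*+\alpha_1)}x$. Since $Q_2=B$, this gives $\|L^*e^{tA^*}x\|_{L^2}\lesssim\|\mathfrak B^*x\|$. Duhamel's formula for $A_L^*=A^*+C^*L^*$ then gives $\|\mathfrak B_T^*x\|\lesssim\|\mathfrak B^*x\|$.

Thus $\mathfrak C_T\mathsf P=Y_1\mathfrak C$ and $\mathsf P\mathfrak B_T=\mathfrak BY_2$ with bounded $Y_1,Y_2$. Therefore $H_T-Y_1H_{\tilde P}Y_2$ has finite rank, and (5.1) passes from $\tilde P$ to $T$. ∎

### 5.2. The heat equation on a box

We show that the bound on the geometric mean in (5.1) is attained. Let $\mathcal A=\Delta$ on $\Omega=\prod_{j=1}^d(0,l_j)$, with $m=p=1$ and a real actuator $\psi$. Let $\lambda_1\le\lambda_2\le\cdots$ and $\phi_k$ be the Dirichlet eigenvalues and real orthonormal eigenfunctions. Put $b_k=-\int_{\partial\Omega}\psi\,\partial_n\phi_k$.

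- **Assumption B.** For some $N_0$, we have $|\sum_jn_jl_j^{-2}|\gtrsim|n|^{-N_0}$ for all $n\in\mathbb Z^d\setminus\{0\}$, and $|b_k|\gtrsim k^{-N_0}$ for all $k$.

The first condition holds for almost all side lengths, by the Borel–Cantelli lemma. For the second, one may take $\psi=\prod_{j\ge2}\xi_j^2(l_j-\xi_j)$ on the face $\xi_1=0$ and $\psi=0$ elsewhere. Indeed,
$$\int_0^l\xi^2(l-\xi)\sin(k\pi\xi/l)\,d\xi=-\frac{2l^4(1+2(-1)^k)}{(k\pi)^3}.$$

Let $\omega\Subset\Omega$ be open and nonempty. A Borel subset of $L^2(\omega;\mathbb R)$ is *prevalent* if some compactly supported probability measure gives full measure to all its translates [5]. Prevalent sets are dense.

**Theorem 5.3.** *Under Assumption B, for a prevalent set of sensors $c\in L^2(\omega;\mathbb R)$,*
$$
\log\sigma_n(P)\sim-\frac{\pi^2d}{2(d-1)}\,\frac n{\log n},\qquad r(P,\varepsilon)\sim\frac{2(d-1)}{\pi^2d}\log\frac1\varepsilon\,\log\log\frac1\varepsilon.
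$$

*Proof.* Green's formula gives $\langle D(s)1,\phi_k\rangle=b_k/(s+\lambda_k)$, so $(b_k/\lambda_k)\in\ell^2$. The Hankel operator $H_c$ of $P$ is therefore self-adjoint, with
$$
\langle H_cf,f\rangle=\sum_kb_k\langle\phi_k,c\rangle|\hat f(\lambda_k)|^2,\qquad\sum_k\frac{|b_k\langle\phi_k,c\rangle|}{2\lambda_k}\lesssim\|c\|.
\tag{5.2}
$$
The map $c\mapsto H_c$ is linear and continuous, so the set of sensors in the theorem is Borel. Put $\Delta_n=\sup_{\|c\|\le1}\sigma_1(H_c)\cdots\sigma_n(H_c)$. Here $b=\pi^2d/(4(d-1))$, and we first prove
$$
\log\Delta_n\ge-(b+o(1))\,n^2/\log n.
\tag{5.3}
$$

**Step 1. "Choice of eigenvalues"**

Fix a small $\delta>0$, and put $\ell=2-2\delta-2(1+\delta)/d$ and $h=\ell\log n/n$. For large $n$, the indices $k_j=\lfloor n^{1+\delta}e^{jhd/2}\rfloor$, $1\le j\le n$, are distinct. Let $x_j=\lambda_{k_j}=e^{y_j}$.

Counting lattice points gives $\lambda_k=C_\Omega k^{2/d}(1+O(k^{-1/d}))$. Hence $x_n=O(n^{2-2\delta})$ and $|y_j-y_l|\ge(|j-l|-j_0)h$, with an integer $j_0=O(n^{-1/d}/h)$. Assumption B gives $|y_j-y_l|\ge n^{-O(1)}$ for $j\ne l$. Splitting the sum in (3.6) at $|j-l|=j_0$, we obtain
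$$
\Xi_j\le O(j_0\log n)+2\sum_{l\ge1}g_0(lh)\le\Big(\frac{I_0}\ell+o(1)\Big)\frac n{\log n}.
\tag{5.4}
$$

**Step 2. "Choice of a sensor"**

The Jerison–Lebeau inequality [6] states that $\|f\|_{L^2(\Omega)}\le e^{O(\sqrt\lambda)}\|f\|_{L^2(\omega)}$ for sums $f$ of eigenfunctions with eigenvalues at most $\lambda$, where $\lambda\ge1$. It holds on closed manifolds, and applies to the box by odd reflection to a flat torus.

By duality and Assumption B, there is a real $c\in L^2(\omega)$ with $\|c\|\le\exp(O(n^{1-\delta/2}))$ such that, for all $\lambda_k\le n^{2-\delta}$,
$$
b_k\langle\phi_k,c\rangle=\begin{cases}2\lambda_k,&k\in\{k_1,\dots,k_n\},\\0,&\text{otherwise}.\end{cases}
$$

Let $\mathcal E=\operatorname{span}\{e_{x_j}\}$ and $N=\lceil n/(\log n)^{3/2}\rceil$. Define a contraction $V:\mathcal E\to L^2(0,\infty)$ by $\widehat{Vf}(z)=(1+z/x_n)^{-N}\hat f(z)$. Since $|\hat f(\lambda)|^2\le\|f\|^2/(2\lambda)$, (5.2) gives
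$$
\langle H_cVf,Vf\rangle\ge4^{-N}\sum_j|\langle f,e_{x_j}\rangle|^2-O(\|c\|n^{-\delta N})\|f\|^2.
$$
On $\mathcal E$, the form $\sum_j|\langle f,e_{x_j}\rangle|^2$ has the same eigenvalues as $\mathbf C$. By (3.6) and (5.4), they are at least $e^{-O(n/\log n)}$. On the other hand, $n^{-\delta N}\le e^{-\delta n/\sqrt{\log n}}$. So for large $n$ the error is at most half of the main term, and
$$
\|c\|^n\Delta_n\ge\det(V^*H_cV)\ge(4^{-N}/2)^n\det\mathbf C\ge\exp\Big(-\Big(\frac{I_0}\ell+o(1)\Big)\frac{n^2}{\log n}\Big).
$$
Letting $\delta\to0$ proves (5.3).

**Step 3. "One sensor for all large $n$"**

Choose $c^{(n)}$ in the unit ball with $\prod_{j\le n}\sigma_j(H_{c^{(n)}})\ge\Delta_n/2$. Let $\mathcal E_n$ be spanned by $n$ corresponding orthonormal eigenvectors. Let $t_n$ be independent and uniform on $[0,1]$. For an arbitrary $c^{(0)}$, put
$$c=c^{(0)}+\sum_{n\ge1}n^{-2}t_nc^{(n)}.$$
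The law of the series has compact support.

Fix all $t_j$ with $j\ne n$. The determinant of the compression of $H_c$ to $\mathcal E_n$ is a polynomial of degree $n$ in $t_n$. Its leading coefficient has modulus at least $n^{-2n}\Delta_n/2$. With probability at least $1-2n^{-2}$, the point $t_n$ is at distance at least $n^{-3}$ from every root. By the Borel–Cantelli lemma, almost surely
$$
\sigma_1(H_c)\cdots\sigma_n(H_c)\ge n^{-5n}\Delta_n/2\qquad\text{for all large }n.
$$
Together with (5.1) and (5.3), this gives $-\sum_{j\le n}\log\sigma_j(H_c)\sim bn^2/\log n$. By (3.5), $-\log\sigma_n(H_c)\sim2bn/\log n$. ∎

## 6. Final remarks

For Dirichlet actuators and interior sensors, the weights decide how far the controller can be reduced. On $C^{1,1}$ domains, the identity weight forces an order of at least $(\frac m{5\pi^2}-o(1))\log^2\frac1\varepsilon$. The choice $Q_1=C$, $Q_2=B$ lowers this to $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ and needs no other change in the design.

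These results are asymptotic in $\varepsilon$. They describe the order needed to reproduce the Riccati-based controller accurately, and a controller that only has to regulate may be smaller. We have not studied the convergence of the Galerkin scheme.

For nonsmooth data, the exact constant in Theorem 4.1 is proved for $T_B$, and only the lower bound is proved for $T$. Sharpness in Section 5 is proved for single-input single-output plants on boxes, and remains open for the controller. The Kelvin–Voigt beams of [16] are not covered, because their generators do not have compact resolvents.

## References

1. J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.*, **34** (1973), 251–270.
2. K. Glover, R. F. Curtain and J. R. Partington, Realisation and approximation of linear infinite-dimensional systems with error bounds, *SIAM J. Control Optim.*, **26** (1988), 863–898.
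3. L. Grubišić and D. Kressner, On the eigenvalue decay of solutions to operator Lyapunov equations, *Systems Control Lett.*, **73** (2014), 42–47.
4. C. Guiver and M. R. Opmeer, Model reduction by balanced truncation for systems with nuclear Hankel operators, *SIAM J. Control Optim.*, **52** (2014), 1366–1401.
5. B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.*, **27** (1992), 217–238.
6. D. Jerison and G. Lebeau, Nodal sets of sums of eigenfunctions, in *Harmonic Analysis and Partial Differential Equations*, University of Chicago Press, 1999, 223–239.
7. R. E. Kalman, When is a linear control system optimal?, *J. Basic Eng.*, **86** (1964), 51–60.
8. B. Ja. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1980.
9. B. Li, E. Fridman and G. Weiss, Output regulation for linear parabolic systems using finite-dimensional tracking-error-based control, arXiv:2607.23032.
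10. V. Natarajan and L. Paunonen, Reduced-order control of parabolic systems with unbounded input and output operators, arXiv:2612.43405.
11. D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.*, **11** (1964), 11–14.
12. M. R. Opmeer, Decay of Hankel singular values of analytic control systems, *Systems Control Lett.*, **59** (2010), 635–638.
13. M. R. Opmeer, Decay of singular values of the Gramians of infinite-dimensional systems, in *Proceedings of the European Control Conference*, 2015.
14. O. G. Parfenov, Estimates of the singular numbers of the Carleson imbedding operator, *Math. USSR-Sb.*, **59** (1988), 497–514.
15. L. Paunonen and D. Phan, Reduced order controller design for robust output regulation, arXiv:1811.05893.
16. D. Phan and L. Paunonen, Finite-dimensional controllers for robust regulation of boundary control systems, arXiv:1906.10345.
17. T. Stillfjord, Singular value decay of operator-valued differential Lyapunov and Riccati equations, arXiv:1804.02197.
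18. A. Talitckii and M. M. Peet, Stable rational approximation of PDE transfer functions with $H_\infty$ error bounds, arXiv:2610.08497.
19. M. I. Vishik and L. A. Lyusternik, Regular degeneration and boundary layer for linear differential equations with small parameter, *Uspekhi Mat. Nauk*, **12** (1957), no. 5, 3–122.
20. H. Widom, Hankel matrices, *Trans. Amer. Math. Soc.*, **121** (1966), 1–35.
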